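# Distribution-free nonparametric classification with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what incomplete observations are worth in nonparametric classification when the features may depend on one another arbitrarily. The regression function is a sum of smooth functions of groups of features, and entries are missing by design or completely at random. Our main result is an explicit formula for the minimax rate under every configuration of observation patterns. It covers additive and $k$-way interaction models with a different smoothness for each component, and is sharp up to constants except at one critical smoothness. Complete and incomplete cases turn out to be complementary: for Lipschitz additive models, the effective sample size is the geometric mean of their numbers, once there are more than about $\sqrt n$ complete cases. With fewer, no margin condition yields a fast rate. For equally smooth components above the critical smoothness, we also find the minimax rate under every margin exponent, and give a polynomial-time method that estimates the regression function at the optimal rate.

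## 1 Introduction

Training data are often assembled from sources that record different variables, so that a few complete records sit alongside many partial ones. The basic question is what the partial records are worth. If the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$ is merely smooth, they do not improve the minimax rate. Sell, Berrett and Cannings (2024) showed that this changes when $\eta$ has only low-order interactions. In their framework the rate is governed by the number of available cases for each interaction, and complete cases are not needed at all.

Their interactions are built from the marginal regression functions, and so depend on the feature distribution. For example, let $d=2$ and $\eta(x)=1/2+g(x_1)$. Their two-way term is then $\mathbb Eg(X_1)-\mathbb E\{g(X_1)\mid X_2=x_2\}$, which is typically nonzero when the features are dependent. Even for this function of one variable, their theorem then gives only the complete-case rate in the ambient dimension.

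The aim of this paper is to answer the question without restricting the dependence. We assume that
$$\eta(x)=\frac12+\sum_{\omega\in\Omega}g_\omega(x^\omega),\tag{1}$$
where $\Omega$ is a collection of groups of features and each $g_\omega$ is smooth. The distribution of $X$ on $[0,1]^d$ is arbitrary.

Our primary contribution, Theorem 1, is a formula for the minimax rate in terms of the numbers of cases with each observation pattern. It is simplest when every group has $k$ features and every component has smoothness $\beta$. Let $n_{\rm c}$ be the number of complete cases. Let $n_{\rm p}$ be the minimum, over pairs of groups, of the number of cases in which both are observed. The minimax squared error for $\eta$ is then of order $n_{\rm eff}^{-2\beta/(2\beta+k)}$, where
$$n_{\rm eff}=\begin{cases}n_{\rm p}&\text{if }\beta\le k/2,\\[2pt] n_{\rm p}^{\,k/(2\beta)}\,\bigl(n_{\rm c}\vee\sqrt{n_{\rm p}}\bigr)^{1-k/(2\beta)}&\text{if }\beta>k/2,\end{cases}\tag{2}$$
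up to a logarithmic factor when $\beta=k/2$. The minimax excess classification risk is of the order of its square root.

For rough components, a case that records two groups is therefore as good as a complete one. For smooth components, the two kinds of data together give a polynomially faster rate than either gives alone. The cause is *concurvity* (Buja, Hastie and Tibshirani, 1989): large changes in the components can nearly cancel in their sum. A complete case sees the small sum, whereas an incomplete case sees only large pieces of it. Complete cases are thus needed at coarse scales, where the pieces are large, while incomplete cases suffice at fine scales. Theorem 3 shows that a margin condition creates a further regime, in which the incomplete cases can be discarded even though they form almost all of the data.

Our next contribution is an algorithm based on this division of labour (Section 3). Its risk bound is polynomial in $d$. As a result, we can describe how the rate deteriorates with the ambient dimension when entries are missing independently (Corollary 5). All proofs are in Section 4.

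The results have limits. Unlike Sell et al., we do not treat informative missingness or unbounded features, and we take $\Omega$ to be known. The lower bound in Theorem 1 requires overlapping groups to have equal size. Under a nontrivial margin condition, we obtain the exact rate only for equally smooth components with $\beta>k/2$.

Existing work on model (1) with fully observed data goes back to Stone (1985, 1994). For linear regression with missing covariates, Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026) obtain rates under eigenvalue conditions on the design. Counts of jointly observed pairs govern the minimax rates in the last of these papers, where the eigenvalue conditions exclude the effect studied here. Cannings and Fan (2022) and Berrett (2024) use incomplete cases to reduce the variance of complete-case estimators.

Without conditions on the design, bounds of order $n^{-1/2}$ for linear prediction from few observed attributes are due to Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012). Bullins, Hazan and Koren (2016) prove related impossibility results. Recently, Choudhury et al. (2026) and Kou, Wang and Meka (2026) studied logistic regression and halfspaces with randomly erased features. Remark 5.2 of Kou et al. hides a label in a near-linear relation among the features, and our lower bound uses a device of the same kind. Our upper bound builds on estimation by pairwise testing (Birgé, 2006) and on the aggregation of leaders of Rakhlin, Sridharan and Tsybakov (2017). To our knowledge, rates of the form (2) have not appeared before.

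We now fix some notation. Patterns are subsets of $[d]=\{1,\dots,d\}$, and $x^S=(x_j)_{j\in S}$. The law of $X$ is $\mu$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm, or the cardinality of a set. We write $a\asymp b$ if the ratio is bounded above and below by positive constants that depend on neither the sample size nor the patterns.

## 2 Statistical setting and minimax results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$ on $[0,1]^d\times\{0,1\}$. For fixed patterns $o_1,\dots,o_n\subseteq[d]$, we observe $(X_i^{o_i},Y_i,o_i)$ for $i\in[n]$. Equivalently, we condition on patterns drawn independently of the data. Observation $i$ is an *available case* for $S$ if $S\subseteq o_i$, and $n_S$ is the number of such cases. The test point is fully observed. The excess risk of a classifier $\hat C$ is
$$\mathcal E_P(\hat C)=\int|2\eta-1|\,\mathbb 1\bigl\{\hat C\ne\mathbb 1_{\{\eta\ge1/2\}}\bigr\}\,d\mu .$$

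For $\beta>0$, let $m$ be the largest integer less than $\beta$. The $\beta$-Hölder norm of a function is the maximum of the suprema of its partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$.

**Definition 1.** Let $\Omega$ be a collection of nonempty subsets of $[d]$ with union $[d]$, and put $M=|\Omega|$ and $k=\max_{\omega\in\Omega}|\omega|$. Fix $L>0$, and $\beta_\omega>0$ for $\omega\in\Omega$. Let $\mathcal H_\omega$ be the set of functions on $[0,1]^\omega$ with $\beta_\omega$-Hölder norm at most $L$, and let $\mathcal F$ be the set of functions (1) with $g_\omega\in\mathcal H_\omega$. We write $\mathcal P$ for the class of all $P$ whose regression function agrees $\mu$-almost everywhere with a member of $\mathcal F$.

**Definition 2.** We call $\Omega$ *balanced* if any two of its members that intersect have the same cardinality.

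Additive models are balanced, as are models with disjoint blocks of any sizes and models with any collection of $k$-way interactions. Lower-order terms that are at least as smooth can be absorbed into the interactions containing them.

**Definition 3.** For $\alpha\ge0$ and $C_{\rm M}\ge1$, let $\mathcal P_\alpha$ consist of those $P\in\mathcal P$ for which $\mu(|\eta-1/2|<u)\le C_{\rm M}u^\alpha$ for all $u>0$.

Thus $\mathcal P_0=\mathcal P$. We study the minimax risks
$$\mathcal M_{\rm reg}=\inf_{\hat\eta}\sup_{P\in\mathcal P}\mathbb E\|\hat\eta-\eta\|^2,\qquad \mathcal M_\alpha=\inf_{\hat C}\sup_{P\in\mathcal P_\alpha}\mathbb E\,\mathcal E_P(\hat C).$$

To state the rate, put
$$s_\omega=\frac{\beta_\omega}{|\omega|},\qquad s(S)=\min\{s_\nu:\nu\in\Omega,\ \nu\not\subseteq S\},$$
with $s([d])=\infty$. So $s(S)$ describes the roughest component that cannot be evaluated from $x^S$. For $N\ge2$, define
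$$r(N)=\max_{\omega,\omega'\in\Omega}\ \min\left[N^{-2s_\omega},\ \min_{S\supseteq\omega\cup\omega'}\left\{\frac N{n_S}+N^{-(s_\omega\vee s(S))}\sqrt{\frac N{n_S}}\right\}\right],\tag{3}$$
where the expression in braces is infinite if $n_S=0$. Finally, let
$$R=\max_{\ell\in\mathbb N}r(2^\ell).$$

**Theorem 1.** *Let $\Lambda=1$ if no $s_\omega$ equals $1/2$, and let $\Lambda=\log^3(e/R)$ otherwise. There are constants $0<c<C$, depending on neither $n$ nor $o_1,\dots,o_n$, for which the following hold.*

*(i) There is an estimator $\hat\eta$ such that, for every distribution $P$ on $[0,1]^d\times\{0,1\}$,*
$$\bigl(\mathbb E\|\hat\eta-\eta\|^2\bigr)^{1/2}\le\inf_{f\in\mathcal F}\|f-\eta\|+(C\Lambda R)^{1/2}.$$

*(ii) If $\Omega$ is balanced, then*
$$cR\le\mathcal M_{\rm reg}\le C\Lambda R\qquad\text{and}\qquad cR^{1/2}\le\mathcal M_0\le C(\Lambda R)^{1/2}.$$

To interpret (3), consider choosing among $e^N$ candidate regression functions whose $\omega$-components differ by about $N^{-s_\omega}$. We may ignore that difference, at a cost of $N^{-2s_\omega}$. Otherwise we must estimate its inner product with every component $g_{\omega'}$, using the available cases for some $S\supseteq\omega\cup\omega'$. This costs the familiar $N/n_S$, plus a term for the cancellation that is hidden when a component is not recorded.

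The formula simplifies when the $s_\omega$ coincide. Write $n_{\rm c}=n_{[d]}$ and $n_{\rm p}=\min_{\omega,\omega'\in\Omega}n_{\omega\cup\omega'}$.

**Corollary 2.** *Suppose that $s_\omega=s$ for all $\omega$ and that $n_{\rm p}\ge1$. Then $R\asymp R_\star$, where*
$$R_\star=\begin{cases}n_{\rm p}^{-\frac{2s}{2s+1}}&\text{if }s\le1/2,\\[2pt] n_{\rm p}^{-\frac1{2s+1}}\bigl(n_{\rm c}\vee\sqrt{n_{\rm p}}\bigr)^{-\frac{2s-1}{2s+1}}&\text{if }s>1/2.\end{cases}$$

**Example 1** (Complementary sources). Take a Lipschitz additive model with $d\ge3$. Suppose that $n^{3/4}$ cases are complete and that the rest are divided equally among the pairs of features. Either part of the data alone gives $\mathcal M_{\rm reg}\asymp n^{-1/2}$. Together they give $(n_{\rm c}n_{\rm p})^{-1/3}\asymp n^{-7/12}$. The rate would be the same if the incomplete cases each recorded $d-1$ features.

**Example 2** (Unequal smoothness). Take an additive model with $d=4$ and smoothness exponents $(1,1,2,2)$, and let $\sqrt n\le n_{\rm c}\le n/2$. If the incomplete cases are divided equally among the pairs, then (3) gives $R\asymp(n_{\rm c}n)^{-1/3}$. If they are divided equally among the triples, it gives
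$$R\asymp n^{-2/3}+n_{\rm c}^{-3/5}n^{-1/5}.$$
The full-data rate $n^{-2/3}$ therefore requires of order $n$ complete cases in the first design, but only $n^{7/9}$ in the second.

We next turn to the margin condition.

**Theorem 3.** *There is a constant $\kappa>0$, depending only on $k$, $L$ and the $\beta_\omega$, such that the following hold for all $\alpha\ge0$ and $C_{\rm M}\ge\kappa^{-\alpha}$.*

*(i) For every $\Omega$, there is $c>0$, depending on neither $n$ nor the patterns, such that*
$$\mathcal M_\alpha\ge c\,\bigl(1\vee n_{\rm c}\vee\sqrt{n_{\rm p}}\bigr)^{-\frac{1+\alpha}{2+\alpha}}.$$

*(ii) If $\Omega$ is balanced, $s_\omega=s>1/2$ for all $\omega$, and $n_{\rm p}\ge1$, then*
$$\mathcal M_\alpha\asymp\min\Bigl\{R_\star^{\frac{1+\alpha}{2+\alpha}},\ n_{\rm c}^{-\frac{s(1+\alpha)}{s(2+\alpha)+1}}\Bigr\}.$$

By part (i) and Theorem 1(i), uniformly consistent classification is possible if and only if $n_{\rm p}\to\infty$. Part (i) also shows that when $n_{\rm c}\le\sqrt n$, the minimax rate is slower than $n^{-1/2}$, whatever the smoothness and margin exponent.

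For Lipschitz additive models with $\alpha=1$, part (ii) gives three regimes:

| Complete cases | $n_{\rm c}\le n_{\rm p}^{1/2}$ | $n_{\rm p}^{1/2}\le n_{\rm c}\le n_{\rm p}^{4/5}$ | $n_{\rm c}\ge n_{\rm p}^{4/5}$ |
|---|---|---|---|
| Order of $\mathcal M_1$ | $n_{\rm p}^{-1/3}$ | $(n_{\rm c}n_{\rm p})^{-2/9}$ | $n_{\rm c}^{-1/2}$ |

With no missing data, the exponent in part (ii) is that of Sell et al. (2024, Theorem 1) with tail parameter $\gamma=1$.

Finally, the slower rates are not due solely to ignorance of $\mu$. For the terms of (3) with $\omega'=\omega$, our least favourable distributions share one feature distribution. These terms remain lower bounds however much unlabelled data is available.

## 3 The Residualised Available-case Method

The estimator behind Theorem 1 searches over exponentially many candidates. This section gives an efficient alternative in the setting where $|\omega|=k$ and $\beta_\omega=\beta>k/2$ for all $\omega$. Put $s=\beta/k$ and assume that $n_{\rm p}\ge1$.

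The method uses the available cases to regress the label and each coarse basis function on the fine basis functions. The coarse coefficients are then fitted on the complete cases. This resembles partialling out in partially linear models (Robinson, 1988), but the two steps use different kinds of data. As in Datta and Zou (2017), we project an indefinite moment estimate onto the positive semidefinite cone.

For $j\ge0$, divide $[0,1]^\omega$ into dyadic cubes of side $2^{-j}$. Let $\psi_{\omega,j}(x)$ be the vector that lists, for each cube, its indicator times each monomial of degree less than $\beta$, in coordinates rescaled so that the cube is $[0,1]^k$. Define
$$N_\star=\Bigl(1\vee\frac{n_{\rm c}^2}{n_{\rm p}}\Bigr)^{\frac1{2s+1}},\qquad J=\Bigl\lfloor\frac{\log_2N_\star}k\Bigr\rfloor,\qquad J'=\Bigl\lceil\frac{\log_2n_{\rm p}}{2\beta}\Bigr\rceil,\tag{4}$$
$$\pi_j=2^{j(k/2-\beta)},\qquad A=\sum_{j\ge J}\pi_j,\qquad\lambda=\frac1{A\sqrt{n_{\rm p}}}.$$
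The fine features are $\Psi=(\Psi_\omega)_{\omega\in\Omega}$, where $\Psi_\omega=((\pi_j/A)^{1/2}\psi_{\omega,j})_{J\le j\le J'}$. If $J\ge1$, the coarse features $\varphi_1,\dots,\varphi_D$ are the entries of $\psi_{\omega,J-1}$ for $\omega\in\Omega$. If $J=0$, there are none.

**Algorithm 1** (Residualised Available-case Method, RAM).

1. Set aside $\lfloor n_{\rm c}/2\rfloor$ complete cases. Write $\hat{\mathbb E}_S$ for the average over the remaining available cases for $S$.
2. Form the matrix $\hat\Sigma$ with blocks $\hat{\mathbb E}_{\omega\cup\omega'}(\Psi_\omega\Psi_{\omega'}^T)$. Replace its negative eigenvalues by zero to obtain $\hat\Sigma_+$.
3. For a coarse feature $u$ from the group $\omega'$, let $\hat m(u)$ be the vector with blocks $\hat{\mathbb E}_{\omega\cup\omega'}(u\Psi_\omega)$. Define $\hat m(Y-1/2)$ in the same way, with $\omega'=\emptyset$.
4. Compute $\hat y=\Psi^T(\hat\Sigma_++\lambda I)^{-1}\hat m(Y-1/2)$ and $\hat\varphi_l=\Psi^T(\hat\Sigma_++\lambda I)^{-1}\hat m(\varphi_l)$ for $l\in[D]$.
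5. If $J=0$, let $\hat f=\hat y$. Otherwise, let $\hat f$ be the minimum-norm least squares fit of $Y-1/2$ on $\hat y,\varphi_1-\hat\varphi_1,\dots,\varphi_D-\hat\varphi_D$, using the cases set aside.
6. Let $\hat\eta_{\rm RAM}$ be $1/2+\hat f$ clipped to $[0,1]$, and output $\hat C_{\rm RAM}=\mathbb 1_{\{\hat\eta_{\rm RAM}\ge1/2\}}$.

All the matrices involved have dimension $O(d^kn)$.

**Theorem 4.** *In the setting of this section, there is $C$, depending only on $k$, $\beta$ and $L$, such that*
$$\sup_{P\in\mathcal P}\mathbb E\|\hat\eta_{\rm RAM}-\eta\|^2\le Cd^CR_\star.$$

By inequality (12) below, $\hat C_{\rm RAM}$ attains the first term in Theorem 3(ii) for every $\alpha$, without knowing $\alpha$.

The polynomial dependence on $d$ lets us treat homogeneous missingness, the first example of Sell et al., in growing dimension.

**Corollary 5.** *In the setting of this section, suppose instead that each feature entry is observed with probability $p\in(0,1)$, independently of everything else. Then the minimax value of $\mathbb E\|\hat\eta-\eta\|^2$ over $\mathcal P$ lies between $R_p/(Cd^C)$ and $Cd^CR_p$, where $C$ depends only on $k$, $\beta$, $L$ and $p$, and*
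$$R_p=\min\Bigl\{n^{-1/2},\ n^{-\frac{2s}{2s+1}}\,p^{-d\frac{2s-1}{2s+1}}\Bigr\}.$$

So under arbitrary dependence the risk grows exponentially with the ambient dimension. It does so more slowly than the complete-case risk, and the exponential growth stops at $n^{-1/2}$.

## 4 Proofs

### 4.1 Constructions used in the lower bounds

All our lower bounds follow from one proposition.

**Proposition 6.** *There are $\kappa\in(0,1/12]$ and $c>0$, depending only on $k$, $L$ and the $\beta_\omega$, such that the following holds with $c_0=cd^{-4-2\max_\omega\beta_\omega}$. Fix $\omega,\omega'\in\Omega$, $N\in\mathbb N$, $w\in(0,1/2]$ and $0<t\le c_0N^{-s_\omega}$. Suppose that $\Omega$ is balanced or $N=1$. Then there is a family $\{P_\sigma:\sigma\in\{-1,1\}^N\}\subseteq\mathcal P$, not depending on the patterns, whose members satisfy*
$$\mu_\sigma(|\eta_\sigma-1/2|<u)\le w\mathbb 1_{\{u>t\}}+\mathbb 1_{\{u>\kappa\}}\quad\text{for all }u>0.\tag{5}$$
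*Moreover, put $\tau=wt^2$ and suppose that every $S\supseteq\omega\cup\omega'$ satisfies at least one of:*

*(a) $n_S\tau\le c_0N$;*

*(b) $S\ne[d]$, $t\le c_0b_S$ and $n_S\tau^2\le c_0Nb_S^2$, where $b_S=N^{-(s_\omega\vee s(S))}$.*

*Then, on average over $\sigma$, every estimator has $\mathbb E\|\hat\eta-\eta_\sigma\|^2\ge\tau/6$, and every classifier has $\mathbb E\,\mathcal E_{P_\sigma}(\hat C)\ge wt/6$.*

*Proof.* The signal will be a small difference of large components. A tilt of the feature distribution will hide it from every pattern that does not contain $\omega\cup\omega'$.

**Step 1: a reference distribution.** Let $B=\omega'\setminus\omega$ and $V=[d]\setminus(\omega\cup\omega')$. Put $s_j=\min\{s_\nu:j\in\nu\in\Omega\}$, so that $s(S)=\min_{j\notin S}s_j$. With $\kappa$ and $c_1\le1$ to be chosen in Step 2, set
$$a=c_1N^{-s_\omega},\qquad t_j=\frac{c_1}{4d}N^{-(s_\omega\vee s_j)}\ \ (j\in V),\qquad c_0=\frac{\kappa^2c_1^2}{2^{19}d^4}.$$
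Then $t\le a/8$ and $t\le\kappa/3$. Generate the following variables, using independent randomness in each item.

1. Let $I$ be uniform on $[N]$.
2. Let $T=0$ with probability $w$, and otherwise let $T$ be uniform on $[d]\setminus B$. Put $y_j=\mathbb 1_{\{T=j\}}$ for $j\notin B$. Let $\xi$ be a uniform random sign if $T=0$, and let $\xi=0$ otherwise.
3. For $j\in B$, let the $y_j$ be independent and uniform on $\{0,1,2\}$, and put $z_j=0$. Let $b\in\{-1,0,1\}$ be congruent to $\sum_{j\in B}y_j$ modulo 3.
4. Given $T$, let $z_j$, $j\in V$, be independent. If $T=j$, then $z_j$ is uniform on $[-1/2,1/2]$. Otherwise it has density $h(z)=(4-16|z|)_+$.
5. Put $v=(t\xi+\sum_{j\in V}t_jz_j)/a$, which lies in $[-1/4,1/4]$. Let $(z_j)_{j\in\omega}$ be uniform on the points of $[-1/2,1/2)^\omega$ whose coordinates sum to $v$ modulo 1.

Any $|\omega|-1$ of the variables in item 5 are independent of all the variables in items 1–4. Let $\phi$ be a smooth function of period 1 with $\phi(v)=v$ on $[-1/4,1/4]$. Then
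$$t\xi=a\,\phi\Bigl(\sum_{j\in\omega}z_j\Bigr)-\sum_{j\in V}t_jz_j.\tag{6}$$

We encode $I$ so that every group can read it, using a Reed–Solomon code. If $N=1$, put $q_j=1$ and $\gamma_j(1)=0$. Otherwise $\Omega$ is balanced, so all groups containing $j$ have the same size $k_j$. For each size $k'$ that occurs, take a prime $q$ between $d\vee N^{1/k'}$ and twice this number. Choose distinct polynomials $p_1,\dots,p_N$ of degree less than $k'$ over the field with $q$ elements. For $j$ with $k_j=k'$, put $q_j=q$ and $\gamma_j(i)=p_i(j)\in\{0,\dots,q-1\}$. Such a polynomial is determined by $k'$ of its values, so $i\mapsto(\gamma_j(i))_{j\in\nu}$ is injective for every $\nu\in\Omega$.

Let $\mu_0$ be the law of the vector $X$ with coordinates
$$X_j=\frac{y_j}3+\frac{2\gamma_j(I)+1+z_j}{12q_j}.$$
Then $X_j$ is in one-to-one correspondence with $(y_j,\gamma_j(I),z_j)$. In particular, $X$ determines $I$, $T$, $b$ and $\xi$.

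**Step 2: the hypotheses.** Define $P_\sigma$ by
$$\frac{d\mu_\sigma}{d\mu_0}=1-\frac{3\sigma_It\xi b}{2\kappa},\qquad\eta_\sigma=\frac12+\kappa b+2\kappa\sum_{j\notin B}y_j+\sigma_It\xi.\tag{7}$$
The density is at least $1/2$, and it integrates to one by the symmetry of $\xi$. For the same reason, $\mu_\sigma(T=0)=w$. We have $t\le|\eta_\sigma-1/2|\le3\kappa\le1/4$ always, and $|\eta_\sigma-1/2|\ge\kappa$ when $T\ne0$. This proves (5).

We now check that $P_\sigma\in\mathcal P$. Fix a smooth function $\chi$ that equals 1 on $[-1/2,1/2]$ and has support in $(-1,1)$. For $\nu\in\Omega$, a function $F(y^\nu)$ bounded by 2 has the extension
$$x\mapsto\sum_{y\in\{0,1,2\}^\nu}F(y)\prod_{j\in\nu}\chi(6x_j-2y_j-1/2),$$
whose Hölder norm is bounded by a constant. For smooth $F$, the function $\sigma_IF(z^\nu)$ has the extension
$$x\mapsto\sum_{i\in[N]}\sum_{y\in\{0,1,2\}^\nu}\sigma_iF(\tilde z)\prod_{j\in\nu}\chi(\tilde z_j),\qquad\tilde z_j=12q_j(x_j-y_j/3)-2\gamma_j(i)-1.$$
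By injectivity of the code, these summands have disjoint supports. The derivatives of order $l$ are therefore $O(q^l)$, where $q$ is the common value of $q_j$ on $\nu$. Interpolating between consecutive orders, the Hölder norm is $O(q^{\beta_\nu})=O(d^{\beta_\nu}N^{s_\nu})$.

Substitute (6) into (7). Assign $\kappa b$ to $\omega'$ and the term containing $\phi$ to $\omega$. Assign $2\kappa y_j$ and $-\sigma_It_jz_j$ to a group $\nu\ni j$ with $s_\nu=s_j$. Each group receives at most $2k+2$ terms. Take $\kappa$ small, and take $c_1$ to be a small multiple of $d^{-\max_\nu\beta_\nu}$. Then each term has Hölder norm at most $L/(2k+2)$, so $P_\sigma\in\mathcal P$.

**Step 3: the information in one observation.** Put $Y'=2Y-1$. Let $\mathbb E_0$ denote expectation when $X\sim\mu_0$ and $Y'$ is an independent uniform sign. Relative to this law, $P_\sigma$ has density
$$\frac{d\mu_\sigma}{d\mu_0}\{1+Y'(2\eta_\sigma-1)\}\ge\frac14.$$
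Expand this product, recalling that $\xi=0$ unless $T=0$. The result is a term free of $\sigma$, plus $\sigma_It\xi G$, where
$$G=Y'(2-3b^2)-\frac{3b}{2\kappa},\qquad|G|\le\frac2\kappa.$$

Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Write $H_o^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance between the corresponding laws of $(X^o,Y)$. Both densities are at least $1/4$, so
$$H_o^2\le4t^2\,\mathbb E_0\Bigl[\mathbb E_0\bigl(\xi G\mathbb 1_{\{I=i\}}\bigm|X^o,Y\bigr)^2\Bigr]\le\frac{16\tau}{\kappa^2N}.\tag{8}$$
If $j\notin o$, then Jensen's inequality lets us replace $(X^o,Y)$ in (8) by $W_j=(I,Y',(y_l,z_l)_{l\ne j})$. There are three cases.

If $j\in B$, then $b$ is uniform on $\{-1,0,1\}$ given $(W_j,\xi)$. Hence $G$ has conditional mean zero, and $H_o=0$.

If $j\in\omega$, then $G$ is a function of $W_j$, and $\xi$ is symmetric given $(W_j,T)$. Again $H_o=0$.

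Suppose finally that $j\in V$ and that $\delta=t/t_j\le1/4$. Then $W_j$ determines $G$ and reveals whether $T\in\{0,j\}$. Off this event, $\xi=0$. On it, $W_j$ determines $z_j+\delta\xi$ by (6), and is conditionally independent of $\xi$ given this quantity. Moreover, $T=j$ has probability at least $1/(2d)$, in which case $z_j+\delta\xi$ is uniform on $[-1/2,1/2]$. Therefore
$$\mathbb E_0\bigl[\mathbb E_0(\xi\mid W_j)^2\bigr]\le2d\Bigl(\frac w2\Bigr)^2\int\{h(z-\delta)-h(z+\delta)\}^2\,dz\le256\,dw^2\delta^2.$$
Here we used that the integrand vanishes outside $[-1/2,1/2]$ and that $\int(h')^2=128$. Since $I$ is independent of the other latent variables, we obtain
$$H_o^2\le\frac{2^{12}d\tau^2}{\kappa^2Nt_j^2}.\tag{9}$$

**Step 4: Assouad's argument.** By Step 3, only observations with $o\supseteq\omega\cup\omega'$ carry information. Divide them into at most $d+1$ classes according to the value of $s(o)$. Let $S$ be the intersection of the patterns in one class. The class has at most $n_S$ members, and each of them omits a coordinate $j$ with $s_j=s(S)$, unless $S=[d]$.

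If $S$ satisfies (a), apply (8). If it satisfies (b), then $t_j=c_1b_S/(4d)\ge4t$, and we apply (9). In both cases, the class contributes at most $2^{16}d^3c_0/(\kappa c_1)^2=1/(8d)$ to the sum of the squared Hellinger distances. The sum is thus at most $1/4$. The laws of the whole data set under $\sigma$ and $\sigma'$ are therefore within $1/2$ in total variation.

On $E_i=\{I=i,T=0,b=0\}$ we have $\mu_\sigma=\mu_0$ and $\eta_\sigma=1/2+\sigma_it\xi$. Also $\mu_0(E_i)\ge w/(3N)$. For any estimate, the squared losses on $E_i$ under $\sigma$ and $\sigma'$ add up to at least $2t^2\mu_0(E_i)$. For any classifier, the excess losses add up to $2t\mu_0(E_i)$. The expected losses thus add up to at least half of these amounts. Averaging over $\sigma$ and summing over $i$ completes the proof. ∎

*Proof of the lower bounds in Theorem 1.* Choose $N=2^\ell$, $\omega$ and $\omega'$ attaining $R$, and take $w=1/2$ and $t=c_0\sqrt R$. Then $t\le c_0N^{-s_\omega}$.

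Fix $S\supseteq\omega\cup\omega'$ and put $x=N/n_S$. If $R\le4x$, then (a) holds. Otherwise, since $R\le x+b_S\sqrt x$, we have $b_S\sqrt x>3R/4$. This gives $S\ne[d]$, $b_S>\sqrt R$ and $n_SR^2\le2Nb_S^2$, so (b) holds. Now apply Proposition 6. ∎

### 4.2 Proof of the upper bounds in Theorem 1

It suffices to prove part (i), since the plug-in classifier has excess risk at most $2\|\hat\eta-\eta\|$. We hold a tournament in rounds, from fine scales to coarse ones, using different patterns at each scale. In this subsection, $C$ may change from line to line and depends only on $d$, $\Omega$, $L$ and the $\beta_\omega$.

**Dividing the data.** Write $r_\ell=r(2^\ell)$ and $K=\sum_{\ell\ge1}r_\ell^{1/3}$. We claim that $K^3\le C\Lambda R$.

Each $r_\ell$ lies between the $\ell$th term of one of the geometric sequences
$$2^{-2\ell s_\omega},\qquad2^\ell/n_S,\qquad2^{\ell(1/2-s_\omega)}n_S^{-1/2}\qquad(\omega\in\Omega,\ S\subseteq[d])$$
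and twice that term. If no $s_\omega$ equals $1/2$, none of these sequences has ratio one. In each, the cube roots of the terms not exceeding $R$ then sum to at most $CR^{1/3}$. In the remaining case, the bound $r_\ell\le R\wedge2^{-2\ell\min_\omega s_\omega}$ gives $K\le CR^{1/3}\log(e/R)$. This proves the claim.

We may assume that $K^3\le2^{-d}$, because otherwise $\hat\eta=1/2$ suffices. Put $w_\ell=r_\ell^{1/3}/K$ and $\rho_\ell=r_\ell/w_\ell$. Then
$$\sum_\ell w_\ell=1,\qquad\rho_\ell\le K^3,\qquad\sum_\ell\rho_\ell^{1/2}=K^{3/2}.$$
Form disjoint batches, with batch $\ell$ receiving a fraction $w_\ell$, rounded down, of the observations with each pattern. If $2^\ell/n_S\le r_\ell$, then $w_\ell n_S\ge2^\ell/\rho_\ell\ge2^{d+1}$. For such $S$, batch $\ell$ contains at least $w_\ell n_S-2^d\ge w_\ell n_S/2$ available cases.

**Nested partitions.** The logarithm of the $\varepsilon$-covering number of $\mathcal H_\omega$ in the supremum norm is at most $C\varepsilon^{-1/s_\omega}$ (Kolmogorov and Tikhomirov, 1961). So $\mathcal H_\omega$ can be partitioned into at most $\exp(2^\ell)$ sets of diameter at most $C2^{-\ell s_\omega}$. Taking products and common refinements gives nested partitions $\Pi_\ell$ of $\prod_\omega\mathcal H_\omega$, with $\Pi_0$ trivial and $\log|\Pi_\ell|\le M2^{\ell+1}$.

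Fix $\ell\ge1$ and put $N=2^\ell$. Consider two tuples $g,g'$ in the same cell of $\Pi_{\ell-1}$, and let $f,f'\in\mathcal F$ be the corresponding functions. Write $e_\omega=g_\omega-g'_\omega$ and $e=f-f'$, so that $\|e_\omega\|_\infty\le CN^{-s_\omega}$. Let $\Omega_\ell=\{\omega\in\Omega:N^{-2s_\omega}>r_\ell\}$.

**Lemma 7.** *For each $\omega'\in\Omega$, the set $\Omega_\ell$ can be partitioned into parts $\Gamma$, each with a set $S_\Gamma\supseteq\omega'\cup\bigcup_{\omega\in\Gamma}\omega$, so that $e_\Gamma=\sum_{\omega\in\Gamma}e_\omega$ satisfies*
$$\frac N{n_{S_\Gamma}}\le r_\ell\qquad\text{and}\qquad\|e_\Gamma\|\sqrt{\frac N{n_{S_\Gamma}}}\le C\bigl(r_\ell+r_\ell^{1/2}\|e\|\bigr).$$
*The parts and the sets depend on neither $P$ nor $g,g'$.*

*Proof.* By (3), each $\omega\in\Omega_\ell$ has a set $S_\omega\supseteq\omega\cup\omega'$ with
$$\frac N{n_{S_\omega}}+N^{-(s_\omega\vee s(S_\omega))}\sqrt{\frac N{n_{S_\omega}}}\le r_\ell.\tag{10}$$
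If $s(S_\omega)\le s_\omega$, then the singleton $\{\omega\}$ with the set $S_\omega$ has the required properties. If this is so for all $\omega\in\Omega_\ell$, we are done.

Otherwise, among those $\omega$ with $s(S_\omega)>s_\omega$, choose one that maximises $s(S_\omega)$. Call its set $S^*$, and put $s^*=s(S^*)$. Let $\Gamma=\{\omega\in\Omega_\ell:s_\omega<s^*\}$. By the definition of $s(S^*)$, every member of $\Gamma$ is contained in $S^*$. Every $e_\omega$ with $\omega\notin\Gamma$ is bounded by $C(N^{-s^*}\vee r_\ell^{1/2})$, so
$$\|e_\Gamma\|\le\|e\|+CN^{-s^*}+Cr_\ell^{1/2}.$$
Inequality (10) for $S^*$ now gives the required bounds for $\Gamma$. By the maximality of $s^*$, each remaining $\omega\in\Omega_\ell$ has $s(S_\omega)\le s_\omega$, and can be made a singleton. ∎

**Comparing two candidates.** Put $\Delta=\|f-\eta\|$ and $\Delta'=\|f'-\eta\|$. Then
$$\Delta^2-\Delta'^2=\mathbb E\{(f+f'-2\eta)e\}=\sum_{\omega'\in\Omega}\mathbb E(u_{\omega'}e),\qquad u_{\omega'}=g_{\omega'}+g'_{\omega'}+\frac{1-2Y}M.$$
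For each $\omega'$ and each of its parts $\Gamma$, average $u_{\omega'}e_\Gamma$ over the available cases for $S_\Gamma$ in batch $\ell$. Let $\hat D(g,g')$ be the sum of these averages, of which there are at most $M^2$.

This statistic omits the $e_\omega$ with $\omega\notin\Omega_\ell$. By the Cauchy–Schwarz inequality, its bias is at most $Cr_\ell^{1/2}(\Delta+\Delta')$. The variables $u_{\omega'}e_\Gamma$ are bounded by $C$ and have variance at most $C\|e_\Gamma\|^2$. Let $y\ge1$. By Bernstein's inequality, Lemma 7 and the bound on the batch sizes, each average is within
$$C\bigl\{(y\rho_\ell)^{1/2}\|e\|+y\rho_\ell\bigr\}$$
of its mean, except with probability $2\exp(-yN)$. Note also that $\|e\|\le\Delta+\Delta'$.

Now take at most $|\Pi_\ell|$ tuples in one cell of $\Pi_{\ell-1}$, chosen independently of batch $\ell$. Let $\varepsilon_\ell$ be the smallest $\varepsilon\ge0$ such that all pairs of them satisfy
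$$\bigl|\hat D(g,g')-(\Delta^2-\Delta'^2)\bigr|\le\varepsilon(\Delta+\Delta')+\varepsilon^2.\tag{11}$$
A union bound gives $\mathbb P(\varepsilon_\ell^2>Cy\rho_\ell)\le2M^2\exp\{(4M-y)N\}$. Hence $\mathbb E\varepsilon_\ell^2\le C\rho_\ell$.

**Lemma 8.** *Suppose that (11) holds for all pairs from a finite set of tuples. Let $\Delta_0$ be the smallest value of $\Delta$ in the set. Then any minimiser of $\max_{g'}\hat D(g,g')$ has $\Delta\le\Delta_0+3\varepsilon$.*

*Proof.* Let $g_0$ attain $\Delta_0$. For $g'$ with $\Delta'=\Delta_0+x$, inequality (11) gives
$$\hat D(g_0,g')\le-2\Delta_0x-x^2+\varepsilon(2\Delta_0+x)+\varepsilon^2\le2\varepsilon\Delta_0+\tfrac54\varepsilon^2.$$
If a minimiser $\hat g$ has $\Delta=\Delta_0+x$, it follows that
$$2\Delta_0x+x^2-\varepsilon(2\Delta_0+x)-\varepsilon^2\le\hat D(\hat g,g_0)\le2\varepsilon\Delta_0+\tfrac54\varepsilon^2.$$
Thus $2\Delta_0(x-2\varepsilon)+x^2-\varepsilon x-\tfrac94\varepsilon^2\le0$, which is impossible if $x>3\varepsilon$. ∎

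**The tournament.** Choose $\ell_0$ so large that tuples in the same cell of $\Pi_{\ell_0}$ define functions within $R^{1/2}$ of each other in the supremum norm. Give each such cell an arbitrary leader. For $\ell=\ell_0,\dots,1$, choose the leader of each cell of $\Pi_{\ell-1}$ from the leaders of its subcells, by the rule of Lemma 8 and using batch $\ell$. These candidates depend only on batches with larger index. Let $\hat\eta$ be the function defined by the final leader, clipped to $[0,1]$.

Fix $f\in\mathcal F$, and follow the cells containing a tuple that represents it. Lemma 8 gives
$$\|\hat\eta-\eta\|\le\|f-\eta\|+R^{1/2}+3\sum_{\ell\le\ell_0}\varepsilon_\ell.$$
By Minkowski's inequality, the last sum has root mean square at most $C\sum_\ell\rho_\ell^{1/2}=CK^{3/2}\le C(\Lambda R)^{1/2}$. ∎

### 4.3 Proofs of Corollary 2 and Theorem 3

*Proof of Corollary 2.* Here $s(S)=s$ for all $S\ne[d]$. The inner minimum in (3) is therefore attained at $S=\omega\cup\omega'$ or at $S=[d]$, and
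$$r(N)=\min\bigl\{N^{-2s},\ N/n_{\rm c},\ N/n_{\rm p}+N^{1/2-s}n_{\rm p}^{-1/2}\bigr\}.$$
For $a,x>0$, the quantities $a^2\wedge(x+a\sqrt x)$ and $a^2\wedge a\sqrt x$ differ by a factor of at most 2. Hence
$$R\asymp\sup_{N\ge1}\min\bigl\{N^{-2s},\ N/n_{\rm c},\ N^{1/2-s}n_{\rm p}^{-1/2}\bigr\}.$$

If $s\le1/2$, the third term is nondecreasing in $N$. Since $n_{\rm c}\le n_{\rm p}$, the supremum is attained at $N=n_{\rm p}^{1/(2s+1)}$. If $s>1/2$, the third term is decreasing, and the supremum is attained at the value $N_\star$ in (4). In both cases it equals $R_\star$. ∎

For $s>1/2$, this calculation also shows that
$$R_\star=N_\star^{1/2-s}n_{\rm p}^{-1/2}\le\min\bigl(N_\star^{-2s},\,N_\star/n_{\rm c}\bigr),$$
and that $R_\star=N_\star/n_{\rm c}$ when $N_\star>1$. We use these facts below.

*Proof of Theorem 3.* For the lower bounds, we apply Proposition 6 with a pair $\omega,\omega'$ attaining $n_{\rm p}$ and with $w=t^\alpha/2$. By (5) and the assumption $C_{\rm M}\ge\kappa^{-\alpha}$, the family lies in $\mathcal P_\alpha$. We have $\tau=t^{2+\alpha}/2$, and $n_S\le n_{\rm p}$ for all $S\supseteq\omega\cup\omega'$. It remains to choose $N$ and $t$ so that $[d]$ satisfies (a) and all other $S$ satisfy (b). The proposition then gives $\mathcal M_\alpha\ge t^{1+\alpha}/12$.

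For part (i), take $N=1$ and $t=c_0(1\vee n_{\rm c}\vee\sqrt{n_{\rm p}})^{-1/(2+\alpha)}$.

For part (ii), take a small constant $c'>0$ and put
$$r_0=\min\Bigl\{R_\star,\ n_{\rm c}^{-\frac{s(2+\alpha)}{s(2+\alpha)+1}}\Bigr\},\qquad N=1\vee\lceil n_{\rm c}r_0\rceil,\qquad t=c'r_0^{1/(2+\alpha)}.$$
The second term in $r_0$ gives $N\le2r_0^{-1/\{s(2+\alpha)\}}$, so $t\le c_0N^{-s}$. The choice of $N$ gives (a) for $S=[d]$. Finally, $n_{\rm c}R_\star\le N_\star$ gives $N\le2N_\star$. Hence
$$n_{\rm p}r_0^2\le N_\star^{1-2s}\le2^{2s-1}N^{1-2s},$$
which gives (b) for all other $S$.

For the upper bound in part (ii), note that $|\eta-1/2|\le|\hat\eta-\eta|$ wherever the plug-in classifier disagrees with the Bayes classifier. Therefore
$$\mathcal E_P\bigl(\mathbb 1_{\{\hat\eta\ge1/2\}}\bigr)\le2C_{\rm M}u^{1+\alpha}+\frac{2\|\hat\eta-\eta\|^2}u\quad\text{for all }u>0.\tag{12}$$
Theorem 1(i) and the choice $u=R_\star^{1/(2+\alpha)}$ give the first term in the minimum.

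For the second term, we use Audibert and Tsybakov (2007, Theorem 4.2). It states that if the margin condition holds, and $\eta$ lies in a known class whose $\varepsilon$-entropy in the supremum norm is $O(\varepsilon^{-\rho})$, then a classifier based on $m$ complete observations has expected excess risk $O(m^{-(1+\alpha)/(2+\alpha+\rho)})$. We apply this with $m=n_{\rm c}$ and $\rho=1/s$. ∎

### 4.4 Proofs of Theorem 4 and Corollary 5

The next lemma is a version of a result of Mourtada, Vaškevičius and Zhivotovskiy (2021), which builds on Forster and Warmuth (2002). We include the short proof.

**Lemma 9.** *Let $\hat f$ be the minimum-norm least squares fit of $Y-1/2$ on $D'$ fixed bounded functions, based on $m$ complete cases and clipped to $[-1/2,1/2]$. For every $f$ in the span of these functions,*
$$\mathbb E\|1/2+\hat f-\eta\|^2\le\|1/2+f-\eta\|^2+\frac{2D'}{m+1}.$$

*Proof.* Add an independent test observation to the sample. Let $h_i$ and $\hat e_i$ be the leverages and residuals of the least squares fit to all $m+1$ points. Let $l_i\le1$ be the squared error at point $i$ of the clipped fit to the other $m$ points.

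If $h_i<1$, the unclipped leave-one-out residual is $\hat e_i/(1-h_i)$. So in all cases $(1-h_i)^2l_i\le\hat e_i^2$, whence $l_i\le\hat e_i^2+2h_i$. Since $\sum_ih_i\le D'$,
$$\sum_il_i\le\sum_i\{Y_i-1/2-f(X_i)\}^2+2D'.$$
Take expectations, use exchangeability, and subtract $\mathbb E\{Y-\eta(X)\}^2$. ∎

*Proof of Theorem 4.* Here $C$ depends only on $k$, $\beta$ and $L$, and $\lesssim$ hides factors of the form $Cd^C$. Note that $M\le d^k$, that $J\le J'$, and that $A$ is within a factor $C$ of $N_\star^{1/2-s}\le1$.

Let $\mathcal T_jg_\omega$ be the function that agrees, on each dyadic cube of side $2^{-j}$, with the Taylor polynomial of $g_\omega$ of degree less than $\beta$ at the centre of the cube. Put $\mathcal T_{-1}g_\omega=0$. Then $\|g_\omega-\mathcal T_jg_\omega\|_\infty\le C2^{-j\beta}$. By equivalence of norms on polynomials,
$$\mathcal T_jg_\omega-\mathcal T_{j-1}g_\omega=\theta_{\omega,j}^T\psi_{\omega,j}\quad\text{with}\quad|\theta_{\omega,j}|\le C\pi_j.$$
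Let $\theta$ have blocks $(A/\pi_j)^{1/2}\theta_{\omega,j}$ for $J\le j\le J'$, and write $\sum_\omega\mathcal T_{J-1}g_\omega=\sum_lc_l\varphi_l$, expanding each summand in the coarse features of its own group. Then
$$\eta-\frac12=\sum_lc_l\varphi_l+\theta^T\Psi+\delta,\qquad|\theta|\lesssim A,\qquad\|\delta\|\lesssim n_{\rm p}^{-1/2}.$$
Also $|\Psi_\omega(x)|\le C$ for all $x$.

Consider the function
$$\tilde f=\hat y+\sum_lc_l(\varphi_l-\hat\varphi_l)=\sum_lc_l\varphi_l+\hat\theta^T\Psi,$$
where $\hat\theta=(\hat\Sigma_++\lambda I)^{-1}\hat m$ and $\hat m=\hat m(Y-1/2)-\sum_lc_l\hat m(\varphi_l)$. With $\Sigma=\mathbb E(\Psi\Psi^T)$, we have $\mathbb E\hat\Sigma=\Sigma$ and $\mathbb E\hat m=\Sigma\theta+\mathbb E(\delta\Psi)$.

Let $\gamma$ be the Frobenius norm of $\hat\Sigma-\Sigma$. Projection onto the positive semidefinite cone does not increase this distance. Each $\mathcal T_{J-1}g_\omega$ is bounded by $C$. So every block of $\hat m$ and of $\hat\Sigma$ is a sum of at most $M+1$ averages, each of at least $n_{\rm p}/2$ independent vectors or matrices of norm at most $C$. Expanding fourth moments gives
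$$\mathbb E|\hat m-\mathbb E\hat m|^4+\mathbb E\gamma^4\lesssim n_{\rm p}^{-2}.$$

Put $\zeta=\hat m-(\hat\Sigma_++\lambda I)\theta$. Then
$$|\zeta|\le|\hat m-\mathbb E\hat m|+|\mathbb E(\delta\Psi)|+(\gamma+\lambda)|\theta|.$$
Since $\lambda A=n_{\rm p}^{-1/2}$, it follows that $\mathbb E|\zeta|^4\lesssim n_{\rm p}^{-2}$. The error $v=\hat\theta-\theta=(\hat\Sigma_++\lambda I)^{-1}\zeta$ satisfies
$$v^T\Sigma v\le v^T\hat\Sigma_+v+\gamma|v|^2\le|\zeta|^2\Bigl(\frac1\lambda+\frac\gamma{\lambda^2}\Bigr).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|1/2+\tilde f-\eta\|^2\lesssim\frac{A+A^2}{\sqrt{n_{\rm p}}}+\frac1{n_{\rm p}}\lesssim R_\star.$$

If $J=0$, then $\hat f=\tilde f$ and we are done. Otherwise $\tilde f$ lies in the span used in step 5 of the algorithm, and this span is independent of the cases set aside. Apply Lemma 9 conditionally on the other cases. Since $D+1\lesssim N_\star$ and $N_\star>1$, the additional error is $\lesssim N_\star/n_{\rm c}=R_\star$. ∎

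*Proof of Corollary 5.* For the upper bound, use RAM when $n_{\rm p}\ge1$ and the constant $1/2$ otherwise. By Theorem 4, the risk given the patterns is
$$\lesssim\min\Bigl\{(1+n_{\rm p})^{-1/2},\ (1+n_{\rm p})^{-\frac1{2s+1}}(1+n_{\rm c})^{-\frac{2s-1}{2s+1}}\Bigr\}.$$
Each $n_S$ is binomial, so $\mathbb E(1+n_S)^{-1}\le1/(np^{|S|})$. Hence $\mathbb E(1+n_{\rm p})^{-1}\le M^2/(np^{2k})$. The displayed bound is a concave function of the two reciprocals, and Jensen's inequality gives the result.

For the lower bound, note that $R_p$ is $R_\star$ with $(n_{\rm c},n_{\rm p})$ replaced by $(np^d,n)$. Define $N_\star$ with the same replacement. Apply Proposition 6 with
$$\omega'=\omega,\qquad w=1/2,\qquad N=\lceil N_\star\rceil,\qquad t=c_02^{-s}R_p^{1/2}.$$
Then $t\le c_0N^{-s}$. Since $n_S\le n$ and $nR_p^2=N_\star^{1-2s}$, every $S\ne[d]$ satisfies (b). The set $[d]$ satisfies (a) whenever $n_{\rm c}\le2np^d$, and this event has probability at least $1/2$ by Markov's inequality. The family does not depend on the patterns, so the average risk is at least $t^2/24$. ∎
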